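# Unending Auctions with Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** One item is sold by first-price auction in every round, forever. Unit-demand bidders with i.i.d. bounded values arrive in Poisson numbers and stay for at most $T$ rounds. They may rebid freely, and observe at most past prices. With unlimited patience such an auction is known to imitate a posted price. We ask whether, with a deadline, it is any better than posting prices.

For every $T$, and up to the rounding of bids, every steady-state equilibrium has at least the welfare of the best *dynamic* take-it-or-leave-it pricing policy with a waiting list. Equilibria exist when bids lie on a grid, ties are broken at random and finitely many past prices are shown.

Now let $T\to\infty$, with bid increment $o(T^{-2})$. Assume that demand exceeds supply and falls at rate $\kappa>0$ at the clearing price. Every equilibrium then loses $(1+o(1))\pi^2/(2\kappa T^2)$ per round against perfect market clearing, and no steady-state online allocation rule has a better constant. A fixed price with value-blind rationing loses $\Omega(1/T)$, as does always serving the highest value. The rescaled price has a universal limit law. Without price announcements, almost all high-value bidders asymptotically follow one cotangent curve, whatever their values.

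## 1 Introduction

In an unending sequential auction, identical items are sold one per round to a pool of buyers that is constantly replenished. Block space in Bitcoin is a leading example. Ban (2025) modeled such auctions with first-price rounds and Poisson arrivals of mean $\lambda>1$. He found that with unlimited patience the auction acts as a posted price $X$, the value that one arrival per round exceeds on average.

This invites a question. If the auction only reproduces a posted price, why hold it? A seller could post $X$ herself. Better still, she could adjust the price to her backlog, which she sees and the bidders do not.

We answer the question for bidders who must buy within $T$ rounds. Ban mentions this case, citing the expiry of pending Bitcoin transactions, but expects models of this kind to be intractable. Bidders differ in age as well as in value, so the highest value need not win. We do not compute an equilibrium. We bound all equilibria with one family of deviations, and the bound is tight enough to determine prices and bids in the limit.

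Our results concern steady-state equilibria in which losing bids are never observed.

- **The auction matches the best dynamic posted price** (Theorem 1). This holds for every $T$, up to the rounding of bids. The reason is an exact duality: the seller's optimal price, as a function of her backlog, is also the best deviation in our family, as a function of the bidder's age.

The remaining results let $T\to\infty$. They assume a positive density $f(X)$ and a bid increment $o(T^{-2})$. Write $\kappa=\lambda f(X)$.

- **Every equilibrium is asymptotically optimal, constant included** (Theorem 2). Its loss is $(1+o(1))\pi^2/(2\kappa T^2)$. A planner in steady state who sees all values, but not future arrivals, cannot improve the constant. Serving the highest value in every round is worse by a factor of order at least $T$ (Proposition 3).
- **The price has a universal law** (Theorem 3). The variable $\kappa T(P-X)/\pi$ has limiting density $\frac2\pi(1+y^2)^{-2}$.
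- **Bids are determined by age** (Theorem 4). Without announcements, a typical high-value bidder of age $j$ bids approximately
$$X-\frac{\pi}{\kappa T}\cot\frac{\pi j}{T}.$$
Her expected wait is about $T/2$ rounds.

## 2 Literature Review

The finite model is due to Milgrom and Weber (2000). Said (2012) obtains efficiency with arriving buyers through ascending auctions, and shows that sealed second-price rounds fail to do so. Che and Choi (2025) design optimal steady-state mechanisms. We keep the first-price format fixed. Babaioff and Nisan (2025) analyze Ethereum's pricing rule with patient, non-strategic users and adversarial arrivals, and leave a strategic analysis open.

Bounding welfare by a randomized deviation is the smoothness method of Syrgkanis and Tardos (2013), and for $T=1$ our Lemma 1 is an argument of their kind. For sequential auctions such methods have given constant factors (Syrgkanis and Tardos 2012, 2013). Hartline, Shah and vonAllmen (2026) study first-price auctions with large supply. Our rounds sell a single item.

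Static double auctions have inverse-square inefficiency in the number of traders, and that order is optimal (Rustichini, Satterthwaite and Williams 1994; Satterthwaite and Williams 2002). In continuum markets, Satterthwaite and Shneyerov (2007) prove convergence to competitive prices. Bids that rise with age appear in Lauermann, Merzyn and Virág (2018), through learning, and in Coey, Larsen and Platt (2020), through deadlines.

The planner's side of our analysis has known counterparts. Berry and Gallager (2002) found an inverse-square trade-off between cost and delay. Kim and Randhawa (2018) showed that dynamic prices improve the order of the loss in queues. The tangent drift and its squared-cosine stationary law describe the cheapest way to confine a Brownian motion to an interval (Karatzas 1980; Lifshits and Setterqvist 2015). What is new, to our knowledge, is the duality, and the fact that every equilibrium of the auction solves this control problem asymptotically.

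Section 3 sets up the model. Section 4 treats a fixed deadline and Section 5 long deadlines. Section 6 discusses extensions and limitations. The proofs are in the Appendix.

## 3 Model

Rounds are indexed by $t\in\mathbb Z$. Before each round a Poisson number of bidders arrive, with mean $\lambda>1$. Their values are independent draws from a continuous c.d.f. $F$ on $[0,1]$. A bidder takes part at ages $0,\dots,T-1$ and leaves earlier if she wins. Her utility is her value minus her payment if she wins, and $0$ otherwise.

The highest bid wins and is paid. Ties are broken by independent random priorities, or by value. Bids lie in $[0,1]$ and are multiples of a *tick* $\gamma$, where $1/\gamma$ is an integer. We also allow $\gamma=0$, meaning unrestricted bids. The price $P_t$ is the winning bid, or $0$ if the pool is empty. Before each round the auctioneer shows the last $k$ prices, where $0\le k\le\infty$, and nothing else.

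A *plan* specifies a bid for each age and each sequence of announcements. A strategy assigns a plan to each value, possibly at random. In a *steady state*, the auction and the arrivals are jointly stationary, and arrivals after round $t$ are independent of everything up to round $t$. We write $P$ for the price in a generic round.

From a given bidder's point of view, the other bidders form the same Poisson process (Myerson 1998). While she loses, she changes neither the winners nor the prices. This gives the following fact.

**Observation 1.** *Until she wins, a bidder arriving at round $0$ faces the stationary prices $P_0,P_1,\dots$ of the auction without her. At age $j$ she wins by bidding above $P_j$ and loses by bidding below it.*

An *equilibrium* is a strategy, together with a steady state, such that almost every value uses only optimal plans. We impose no refinement.

**Proposition 1 (Existence).** *If $\gamma>0$, $k<\infty$ and ties are broken at random, an equilibrium exists.*

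Let $U(x)$ be the expected utility of a new bidder with value $x$. The welfare $SW$ is the expected value of a round's winner, counting $0$ if there is none. By stationarity and the Mecke formula for Poisson processes,
$$SW=\mathbb E P+\lambda\int U\,dF. \tag{1}$$

Let $X$ satisfy $\lambda(1-F(X))=1$. Bidders above $X$ are *high-value* and the rest are *low-value*. Define
$$S(z)=\lambda\int (x-z)_+\,dF(x),\qquad OPT=X+S(X),$$
$$\Psi(z)=z+S(z)-OPT=\lambda\int_X^z\big(F(u)-F(X)\big)\,du\ \ge 0 .$$
Thus $OPT$ is the welfare from serving exactly the high-value bidders. The *loss* is $\ell=OPT-SW$. Subtracting $X$ from the value of each served bidder gives the following.

**Observation 2.** *Charge $x-X$ for each unserved high-value bidder, $X-x$ for each served low-value bidder, and $X$ for each unsold item. The loss is the expected charge per round.*

## 4 The Auction against Posted Prices

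### 4.1 Ladders

A *ladder* is a continuous, strictly increasing function $g:[0,T]\to[0,1]$ with $g(0)=0$. We set $g=1$ beyond $T$. The *index* of a price $P$ is $r=g^{-1}(\min\{P,g(T)\})$.

To climb the ladder, a bidder draws $\xi$ uniformly from $(0,1)$. At age $j$ she bids $g(j+\xi)$, rounded up to a tick, if $g(j+\xi)$ is below her value. Otherwise she bids $0$.

**Lemma 1 (Climbing).** *Fix an equilibrium and a ladder $g$. Let $r$ be the index of $P$, and let $V$ be independent and uniform on $(0,1)$. Then*
$$\lambda\int U\,dF\ \ge\ \mathbb E\,S(g(r+V))-\lambda\gamma .$$

In words, a climber does at least as well as if the price were drawn once and then stood still. No assumption on the correlation of prices is needed. By (1), every equilibrium has $SW\ge w(g)-\lambda\gamma$, where
$$w(g)=\min_{0\le r\le T}\Big[g(r)+\int_0^1S(g(r+u))\,du\Big].$$

### 4.2 Dynamic Posted Prices

Consider a seller who posts prices instead. The buyers of round $t$ reach her at independent uniform times in $(t-1,t)$. Each receives one take-it-or-leave-it offer, which may depend on the time and on the whole past. Those who accept join a first-come first-served list, served at one item per round. No offer is made while the list holds $T$ buyers, so all deadlines are met.

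Let $\Pi_T$ be the largest long-run welfare per round of such a policy.

**Proposition 2 (Duality).** *$\Pi_T=\max_g w(g)$, where the maximum is over ladders. It is attained by a ladder satisfying*
$$g(r)+\int_0^1S(g(r+u))\,du=\Pi_T\qquad(0\le r\le T). \tag{2}$$
*An optimal policy quotes $g(r)$, where $r$ is the length of the list plus the time to the next round.*

Lemma 1 and Proposition 2 give our first main result.

**Theorem 1 (Auction versus Posted Prices).** *For every $T$, $\lambda$, $F$ and $k$, every equilibrium has $SW\ge\Pi_T-\lambda\gamma$.*

The seller's optimal policy uses $\lambda$, $F$, $T$ and her backlog. The auctioneer uses none of them.

## 5 The Unending Auction with Long Deadlines

In this section $\lambda$ and $F$ are fixed, and $F$ has a derivative $f(X)>0$ at $X$. We let $T\to\infty$ with $\gamma=o(T^{-2})$, along an arbitrary sequence of equilibria. The window $k$ may vary with $T$. Put
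$$\kappa=\lambda f(X),\qquad \omega=\frac{\pi}{\kappa T},\qquad \ell^*=\frac{\kappa\omega^2}{2}=\frac{\pi^2}{2\kappa T^2}.$$
Note that $\Psi(X+z)\sim\kappa z^2/2$ as $z\to0$.

### 5.1 Welfare

For a slowly rising ladder, (2) says roughly that $g'/2-\Psi(g)$ is constant. Near $X$ this is a Riccati equation, solved by a cotangent. The next lemma makes this precise. It includes a perturbation $\chi$, which we will use to measure the price.

**Lemma 2 (Cotangent Ladder).** *Let $\chi$ be $C^1$ with compact support and $|\chi|\le\frac14$. Define $c(\chi)\in[\frac34,\frac54]$ by $\int_{\mathbb R}\frac{dy}{c+y^2+\chi(y)}=\pi$. For large $T$ there is a ladder with $g(T)=1$ such that, uniformly in $r\in[0,T]$,*
$$OPT-g(r)-\int_0^1S(g(r+u))\,du\ \le\ \ell^*\Big[c(\chi)+\chi\Big(\frac{g(r)-X}{\omega}\Big)+o(1)\Big]. \tag{3}$$
*For $\chi=0$ we have $c=1$ and, uniformly for $\tau$ in compact subsets of $(0,1)$,*
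$$g(\tau T)=X-\omega\cot\pi\tau+o(\omega),\qquad g'(\tau T)\sim\frac{2\ell^*}{\sin^2\pi\tau}. \tag{4}$$

An *online rule* is any way of allocating each round's item to a bidder in the pool, or to nobody, that is in a steady state in the sense of Section 3. It may use all current and past values and need not respect incentives. Equilibria are online rules. So is the optimal posted-price policy, started from a stationary law of its list length.

**Lemma 3 (The Planner's Bound).** *Uniformly over online rules, $\ell\ge(1-o(1))\ell^*$.*

Lemma 2 with $\chi=0$ gives $\Pi_T\ge OPT-(1+o(1))\ell^*$. Together with Theorem 1 and Lemma 3, this proves the following.

**Theorem 2 (Asymptotic Optimality).** *Under the assumptions of this section, every equilibrium has loss*
$$\ell=(1+o(1))\,\frac{\pi^2}{2\lambda f(X)\,T^2}.$$
*The same formula gives the least loss of an online rule, and of a dynamic posted price.*

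### 5.2 Should the Highest Value Win?

An auction in which the highest value can lose may seem defective. With deadlines, this is what makes it efficient.

**Proposition 3 (Two Natural Rules).** *The following online rules have loss $\Omega(1/T)$:*

1. *any fixed price, if buyers willing to pay it are rationed without regard to their values;*
2. *giving every item to the highest value in the pool.*

Hence, for large $T$, no equilibrium always serves the highest value. In particular, no equilibrium has all bidders repeat one strictly increasing function of their values.

### 5.3 The Price Distribution

The cotangent ladder already meets the planner's bound, so no perturbation of it can do better. This first-order condition determines the law of the price.

**Theorem 3 (Price Law).** *Under the assumptions of this section, $(P-X)/\omega$ converges in distribution to the law with density*
$$\frac{2}{\pi(1+y^2)^2}.$$

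The limit does not depend on $F$, on the equilibrium, or on how many prices are announced.

### 5.4 The Bidding Function

When $k=0$, a plan is simply a vector of bids $(b_0,\dots,b_{T-1})$.

**Theorem 4 (Bidding without Announcements).** *Under the assumptions of this section, let $k=0$. Draw a high-value bidder at random, with her equilibrium plan.*

1. *If $J$ is an independent uniform age in $\{1,\dots,T-1\}$, then*
$$\frac{b_J-X}{\omega}+\cot\frac{\pi J}{T}\to0\quad\text{in probability.}$$
2. *If $H_j$ is the probability that her plan wins at age $j$, then*
$$\sum_{j<T}\Big|H_j-\frac2T\sin^2\frac{\pi j}{T}\Big|\to0\quad\text{in probability.}$$

In Ban's equilibrium without deadlines, a bidder well above $X$ waits a bounded number of rounds on average. With a long deadline she typically waits a constant fraction of it. To first order, high-value bidders are ranked by seniority, as on the seller's waiting list, although nobody keeps a list.

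## 6 Discussion

### 6.1 Multiple Winners

Suppose the $\mu$ highest bids win and are paid, and only winning bids may be announced. Let $P$ be the $\mu$-th highest bid, or $0$ if there are fewer bids. Lemma 1 is unchanged, and revenue is at least $\mu\,\mathbb EP$. Hence $SW\ge\mu\Pi_T-\lambda\gamma$, with $\Pi_T$ evaluated at arrival mean $\lambda/\mu$. We do not claim that this is sharp for $\mu>1$.

### 6.2 Memoryless Removal

In Ban's main model there is no deadline, and each loser is removed with probability $\delta$ per round. Climbing a ladder of length $T$ then costs at most $\delta T$ more per bidder. Take $T=\lceil\delta^{-1/3}\rceil$ in Lemma 2. If $f(X)>0$ and $\gamma=O(\delta^{2/3})$, any equilibrium of that model has loss $O(\delta^{2/3})$. We prove neither existence nor tightness there.

### 6.3 Limitations

Observation 1 fails if the pool is visible, as a public mempool is, because a losing bid may then move later prices. Waiting is free until the deadline, and a waiting cost would change the analysis. Our bounds apply to all equilibria, but we prove existence only in the setting of Proposition 1.

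# Appendix

## A Proof of Proposition 1

There are finitely many plans. Let arriving bidders draw plans independently from a distribution $\alpha$. After $T+k$ rounds without arrivals, the pool is empty and all displayed prices are $0$. Such runs almost surely occur arbitrarily far in the past, so $\alpha$ determines a steady state.

Condition on all arrival counts. Only finitely many bidders then affect a newcomer at round $0$, so each plan's winning probability and expected payment are polynomials in $\alpha$. By bounded convergence, the unconditional quantities are continuous in $\alpha$.

Schmeidler (1973) proves that a nonatomic game has an equilibrium if it has finitely many actions and its payoffs are measurable in the player and continuous in the distribution of actions. Apply this with values as players and plans as actions. ∎

## B Proof of Lemma 1

Let $r_j$ be the index of $P_j$, and let $A$ be the first $j\ge0$ with $j+\xi>r_j$. If $g(A+\xi)<x$, then $A<T$ and $g(A+\xi)>P_A$. A climber with value $x$ then wins by age $A$ and pays at most $g(A+\xi)+\gamma$. She never pays more than $x+\gamma$. So her utility is always at least $(x-g(A+\xi))_+-\gamma$, and equilibrium gives
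$$\lambda\int U\,dF\ge\mathbb E\,S(g(A+\xi))-\lambda\gamma. \tag{5}$$

By stationarity,
$$\Pr(A>j\mid\xi)\le\Pr(r_j\ge j+\xi\mid\xi)=\Pr(r\ge j+\xi\mid\xi). \tag{6}$$
Hence $A+\xi$ is stochastically at most the least point of $\xi+\mathbb Z$ above $r$. That point has the law of $r+V$. Since $S\circ g$ is nonincreasing, the lemma follows. ∎

## C Proof of Proposition 2

*Construction.* The function $S$ is Lipschitz on $\mathbb R$. So for each $w\in[0,1]$ the backward Volterra equation
$$g(r)=w-\int_r^{\min\{r+1,T\}}S(g(u))\,du$$
has a unique continuous solution on $[0,T]$, and it depends continuously on $w$. For $w=0$ we have $g(0)<0$, and for $w=1$ we have $g\equiv1$. Fix $w\in(0,1)$ with $g(0)=0$.

We have $S(w)>0$, since otherwise $g\equiv w$. Hence $S$ is positive and strictly decreasing on $(-\infty,w]$, which contains the range of $g$. On $(T-1,T)$ we get $g'=S(g)>0$. Below $T-1$,
$$g'(r)=S(g(r))-S(g(r+1)).$$
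If $g$ is strictly increasing on $[r_0,T]$, with $0<r_0\le T-1$, this derivative is positive just to the left of $r_0$. So $g$ is strictly increasing throughout. It is therefore a ladder, and it satisfies (2) with $w$ in place of $\Pi_T$.

*No ladder is better.* Suppose $w(\tilde g)>w$. Then $\tilde g(T)>w=g(T)$. Let $r$ be the largest point of $[0,T]$ with $\tilde g(r)\le g(r)$. It exists because both ladders vanish at $0$. Then
$$\tilde g(r)+\int_0^1S(\tilde g(r+u))\,du\le g(r)+\int_0^1S(g(r+u))\,du=w,$$
a contradiction.

*The seller's optimum is $w$.* Put $G(r)=\int_0^r\big(w-S(g(u))\big)du$ on $[0,T+1]$. Then $G(r+1)-G(r)=g(r)$ for $r\le T$. In particular $G(1)=G(0)$.

The seller's state $r$ falls at unit speed and rises by $1$ at each acceptance. At a round with an empty list it jumps from $0$ to $1$, which leaves $G$ unchanged. Consider the total value accepted so far, minus $G(r)$. If the price $z$ is quoted at $r\le T$, this quantity has drift
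$$w-S(g(r))+\lambda\int_z^1(x-g(r))\,dF(x)\le w,$$
with equality at $z=g(r)$. For $r>T$ the drift is $w$. Since $G$ is bounded, $\Pi_T=w$, and quoting $g(r)$ is optimal. ∎

## D Proof of Lemma 2

Let $K=T^{3/4}$ and $\varepsilon=10T^{-1/4}$. We have $\omega K\to0$, and $\Psi$ is monotone on each side of $X$. So there are $\beta_T\le1$ with $\beta_T\to1$ and
$$e^\varepsilon\beta_T\,\ell^*\min\{y^2,K^2\}\le\Psi(X+\omega y)\quad\text{for all }y. \tag{7}$$
Define $h(y)=c_T+\beta_T\min\{y^2,K^2\}+\chi(y)$, choosing $c_T\in[\frac12,\frac32]$ so that
$$\int_{-X/\omega}^{(1-X)/\omega}\frac{dy}{h(y)}=\pi .$$
The range $|y|>K$ contributes $O(T/K^2)=o(1)$, and the integral decreases in $c_T$. Hence $c_T$ exists for large $T$ and tends to $c(\chi)$.

Solve $y'(r)=\frac\pi Th(y(r))$ with $y(0)=-X/\omega$, and set $g=X+\omega y$. Then $g(0)=0$, $g(T)=1$ and $g'=2\ell^*h(y)$. Within this proof we continue $g$ past $T$ by the same equation, which does not change $S\circ g$.

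For large $T$,
$$\Big|\frac{d}{dr}\log h(y(r))\Big|\le\frac\pi T\big(2K+\|\chi'\|_\infty\big)\le\varepsilon .$$
Therefore
$$\int_0^1\big(g(r+u)-g(r)\big)du\le\ell^*\max_{0\le u\le1}h(y(r+u))\le e^\varepsilon\ell^*\int_0^1h(y(r+u))\,du .$$
The left side of (3) equals $\int_0^1[g(r+u)-g(r)-\Psi(g(r+u))]\,du$. By (7) it is at most
$$e^\varepsilon\ell^*\Big(c_T+\int_0^1\chi(y(r+u))\,du\Big).$$
Since $h$ is bounded on the support of $\chi$, the derivative of $\chi(y(r))$ is $O(1/T)$. This proves (3).

For $\chi=0$, the point $y$ is reached when
$$\frac rT=\frac1\pi\int_{-X/\omega}^y\frac{du}{h(u)}\to\frac12+\frac{\arctan y}{\pi}.$$
Also $h(y)\to1+y^2$. Both limits are locally uniform in $y$, which gives (4). ∎

## E Proof of Lemma 3

Let $Z_t$ count the bidders who arrive by round $t$ and are served after round $t$. This process is stationary, and $0\le Z_t<T$. The variable $Z_0$ depends on the future, but only up to round $T-1$.

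Consider the block of rounds $1,\dots,n$, where $n=\lceil T^{7/4}\rceil$. Let $\Xi$ be its number of high-value arrivals, minus $n$. Among the block's items and arrivals, let
$$D=\#\{\text{unsold items}\}+\#\{\text{served low-value}\}-\#\{\text{unserved high-value}\},$$
and let $C$ be their total charge under Observation 2. Then
$$Z_n=Z_0+\Xi+D,\qquad \mathbb EC=n\ell .$$

Fix $\theta\in(0,1)$. Let $v(\tau)=\theta\tan(\theta\pi(\tau-\frac12))$ on $[0,1]$, so that $v'/\pi-v^2=\theta^2$ there. Extend $v$ to a nondecreasing $C^2$ function on $\mathbb R$ with $v,v',v''$ bounded by a constant $B$. Let $\varphi$ be a convex function with $\varphi'(z)=\omega v(z/T)$. Put $\zeta=\varphi'(Z_0+\Xi)$, so that $|\zeta|\le B\omega<X$ for large $T$. By convexity and stationarity,
$$n\ell=\mathbb E[C+\varphi(Z_n)-\varphi(Z_0)]\ge\mathbb E[C+\zeta D]+\mathbb E[\varphi(Z_0+\Xi)-\varphi(Z_0)]. \tag{8}$$

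*The first term.* In $C+\zeta D$, an unsold item contributes $X+\zeta\ge0$. A served low-value bidder contributes $X-x+\zeta$, and an unserved high-value bidder contributes $x-X-\zeta$. Let $N(u)$ count the block's arrivals with values between $X$ and $X+u$. Summing all potentially negative contributions gives
$$C+\zeta D\ge-\Big|\int_0^\zeta N(u)\,du\Big|\ge-n\Psi(X+\zeta)-\int_{-B\omega}^{B\omega}|N(u)-\mathbb EN(u)|\,du .$$
Each $N(u)$ here is Poisson with mean $O(n\omega)$. So the last integral has expectation $O(\omega\sqrt{n\omega})=o(n\ell^*)$. Since $\mathbb E|\Xi|\le\sqrt n=o(T)$, we obtain
$$\mathbb E[C+\zeta D]\ge-n\ell^*\,\mathbb E\,v(Z_0/T)^2-o(n\ell^*).$$

*The second term.* Write $\Xi=\Xi_1+\Xi_2$, where $\Xi_1$ comes from the first $T$ rounds. Then $\mathbb E\Xi_1^2=T$. The variable $\Xi_2$ has mean $0$ and variance $n-T$, and is independent of $(Z_0,\Xi_1)$. Hence
$$\mathbb E[\varphi'(Z_0)\Xi]=O(T^{-1/2}),\qquad \mathbb E[\varphi''(Z_0)\Xi^2]=n\,\mathbb E\varphi''(Z_0)+O(T^{-1}).$$
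The Taylor remainder has expectation $O(n^{3/2}/T^3)=O(T^{-3/8})$. All these errors are $o(n\ell^*)$, because $n\ell^*$ has order $T^{-1/4}$. Finally, $\varphi''(z)/2=\ell^*v'(z/T)/\pi$.

Substituting in (8),
$$\ell\ge\ell^*\,\mathbb E\big[v'(Z_0/T)/\pi-v(Z_0/T)^2\big]-o(\ell^*)=(\theta^2-o(1))\ell^* .$$
The errors do not depend on the rule. Let $\theta\to1$. ∎

## F Proof of Proposition 3

*Fixed price.* Let $a$ be the expected number per round of unsold items and unserved willing buyers together. Let $N$ count the willing arrivals in $n$ rounds. The balance equation for $Z_t$ gives $na\ge\mathbb E|N-n|-T$.

A Poisson variable of any mean satisfies $\mathbb E|N-n|\ge c\sqrt n$, for an absolute constant $c>0$. Taking $n=\lceil(2T/c)^2\rceil$ gives $a=\Omega(1/T)$. An unsold item is charged $X$. Since rationing ignores values, an unserved willing buyer is charged at least $S(X)/\lambda>0$ on average.

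*Highest value.* Consider values $x$ with $1-\lambda(1-F(x))\in[T^{-1/2},2T^{-1/2}]$. They arrive at rate $T^{-1/2}$ and satisfy $x-X=\Theta(T^{-1/2})$.

Such a bidder loses round $j$ whenever at least $T$ higher values arrive in rounds $j-T+1,\dots,j$. Indeed, none of them has expired, and at most $T-1$ have been served. By Donsker's theorem, the probability that this happens in all her rounds has lower limit at least
$$\Pr\big(W_{s+1}-W_s>3\text{ for all }s\in[0,1]\big)>0,$$
where $W$ is a standard Brownian motion. Observation 2 gives $\ell=\Omega(1/T)$. ∎

## G Proof of Theorem 3

Let $Y=(P-X)/\omega$, and let $\chi$ be $C^1$ with compact support. For small $|\theta|$, apply Lemmas 1 and 2 to $\theta\chi$, and use (1) and Lemma 3:
$$1-o(1)\le\ell/\ell^*\le c(\theta\chi)+\theta\,\mathbb E\chi(Y)+o(1).$$
Since $\int(1+y^2)^{-2}dy=\pi/2$, implicit differentiation gives
$$c(\theta\chi)=1-\theta\int\frac{2\chi(y)}{\pi(1+y^2)^2}\,dy+O(\theta^2).$$
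Let $T\to\infty$, and then let $\theta\to0$ from each side. It follows that $\mathbb E\chi(Y)$ tends to the integral above. The limiting density has total mass $1$, so $Y$ converges in distribution. ∎

## H Proof of Theorem 4

Let $g$ be the ladder of Lemma 2 with $\chi=0$, and let $r_t$ be the index of $P_t$. Put
$$\sigma(\rho)=\frac2T\sin^2\frac{\pi\rho}{T}\,\mathbf 1_{[0,T]}(\rho),\qquad \Lambda(\tau)=\int_0^\tau2\sin^2\pi u\,du,\qquad B_a=[aT,(1-a)T].$$
The function $\sigma$ is $O(T^{-2})$-Lipschitz. By Theorem 3 and (4), $r/T$ has limiting c.d.f. $\Lambda$. By (4), uniformly on $B_a$ for each fixed $a\in(0,\frac12)$,
$$-(S\circ g)'(\rho)\sim\frac{4\ell^*}{T\sigma(\rho)} . \tag{9}$$
By (1), (3) and Lemma 3, the bound of Lemma 1 is tight:
$$\lambda\int U\,dF\le\mathbb E\,S(g(r+V))+o(\ell^*). \tag{10}$$

We first derive three properties of the price. They imply that a bidder must spend about one round on each unit interval of indices. She has only $T$ rounds, so this determines her plan.

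**Step 1: the index is evenly spread at unit scale.** We claim that for each fixed $d>0$,
$$\int\big|\Pr(\rho-d\le r<\rho)-d\,\sigma(\rho)\big|\,d\rho\to0. \tag{11}$$

Let $\nu$ be measurable and supported in $B_a$, with $|\nu|\le1$ and $\int\nu=0$. For $0<\theta<\frac12$ set $\Gamma(\rho)=\rho+\theta\int_0^\rho\nu$. Applying Lemma 1 to the ladder $g\circ\Gamma^{-1}$ replaces $g(r+V)$ by $g(r+\tilde V)$, where
$$\tilde V+\theta\int_0^{\tilde V}\nu(r+u)\,du=V .$$
Thus $\tilde V=V$ unless $r$ is within distance $2$ of $B_a$. Moreover, $V-\tilde V$ differs from $\theta\int_0^V\nu(r+u)\,du$ by at most $2\theta^2$.

Let $q$ be the convolution of the law of $r$ with the density $\psi(u)=2(1-u)\mathbf 1_{[0,1]}(u)$. By (9),
$$\mathbb E\,S(g(r+\tilde V))-\mathbb E\,S(g(r+V))=\ell^*\Big[\frac{2\theta}{T}\int_{B_a}\frac{\nu q}{\sigma}+O_a(\theta^2)+o(1)\Big],$$
uniformly in $\nu$. By Lemma 1 and (10), the left side is at most $o(\ell^*)$. Letting $T\to\infty$ and then $\theta\to0$ gives $\sup_\nu\frac1T\int_{B_a}\nu q/\sigma\to0$.

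Let $m_T$ be a median of $q/\sigma$ on $B_a$. Take $\nu=\operatorname{sign}(q/\sigma-m_T)$, adjusted on the level set so that $\int\nu=0$. Since $\sigma\le2/T$, we get $\int_{B_a}|q-m_T\sigma|\to0$. The integrals of $q$ and $\sigma$ over $B_a$ have the same positive limit, so $m_T\to1$. Letting $a\to0$ gives $\|q-\sigma\|_1\to0$.

Wiener's theorem states that the translates of an integrable function span a dense subspace of $L^1(\mathbb R)$ if its Fourier transform has no real zero. This applies to $\psi$, since $\int\psi=1$ and
$$\int\psi(u)\sin su\,du=\frac{2(s-\sin s)}{s^2}\ne0\quad\text{for }s\neq0.$$
So $\mathbf 1_{(0,d]}$ is within any given $\varepsilon$, in $L^1$, of a finite combination of translates of $\psi$. The coefficients sum to within $\varepsilon$ of $d$. Convolve with the law of $r$. Every fixed translate of $q$ is within $o(1)$ of $\sigma$ in $L^1$, so the integral in (11) is at most $2\varepsilon+o(1)$. This proves the claim.

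**Step 2: the index rarely rises by more than one.** Let $e(\rho)=\Pr(r_{-1}<\rho-1,\ r_0\ge\rho)$. For $j\ge1$, the event $A>j$ also requires $r_{j-1}\ge j-1+\xi$. So (6) improves by $e(j+\xi)$. Summation by parts gives
$$\mathbb E\,S(g(A+\xi))\ge\mathbb E\,S(g(r+V))+\int_1^T\big[S(g(\rho))-S(g(\rho+1))\big]e(\rho)\,d\rho .$$
By (9), the bracket is at least $\ell^*$ on $B_a$ for large $T$. Hence (5) and (10) give $\int_{B_a}e\to0$ for every $a$.

Fix $\eta\in(0,1)$. For large $T$,
$$\eta\Pr(r_0>r_{-1}+1+\eta,\ r_0\in B_{2a})\le\int_{B_a}e .$$
Letting $a\to0$ shows that $\Pr(r_0>r_{-1}+1+\eta)\to0$.

Next put $R(\rho)=\Pr(r_{-1}\ge\rho-1-2\eta,\ r_0<\rho)$. Stationarity gives
$$R(\rho)\le\Pr(\rho-1-2\eta\le r<\rho)+e(\rho).$$
By (11), the set where $R>(1+3\eta)\sigma$ therefore has $\sigma$-mass tending to $0$.

Call $\rho$ *good* if some $\rho'\in(\rho,\rho+\eta)$ lies outside that set. By (11) with $d=\eta$, the variable $r+\eta V$ lies outside it with probability tending to $1$. So $r$ is good with probability tending to $1$. For good $\rho$,
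$$\Pr(r_{-1}\ge\rho-1-\eta,\ r_0\le\rho)\le R(\rho')\le(1+3\eta)\sigma(\rho)+O(T^{-2}).$$

Call the sale at round $t$ *regular* if $r_t$ is good and $r_t\le r_{t-1}+1+\eta$. Irregular sales occur at rate $o(1)$. Write $\rho_j=g^{-1}(b_j)$, and let $o_P$ refer to the random choice of the high-value bidder. High-value bidders arrive at rate $1$, so her chance of winning in an irregular sale is $o_P(1)$. By Observation 1, the last display bounds her chance of a regular win at each age. Since $\eta$ is arbitrary and $\sum_j\sigma(\rho_j)\le2$,
$$\sum_{j<T}\big(H_j-\sigma(\rho_j)\big)_+=o_P(1). \tag{12}$$

**Step 3: the lowest price in a lifetime is close to the current price.** We claim that for $\tau\in(0,1)$,
$$\Pr\Big(\min_{0\le j<T}r_j<\tau T\Big)\to\Lambda(\tau). \tag{13}$$

Let $z=g(\tau T)$ and $n=\lfloor T/2\rfloor$, and let $M$ be the least of $n$ consecutive prices. Let $g_1$ be the ladder of Lemma 2 for deadline $n$ and $\chi=0$. Its guarantee is $w(g_1)\ge OPT-O(T^{-2})$.

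Consider climbing $g_1$ with $n$ extra bids equal to $z$, inserted in their sorted place. Let $Q$ be the first term of this sequence to exceed its round's price, or $1$ if none does. As in (5), $\lambda\int U\,dF\ge\mathbb ES(Q)-\lambda\gamma$. As in (6), $Q$ is stochastically at most $g_1(g_1^{-1}(P)+V)$, a variable that is at least $P$. Also $\Pr(Q\le z)\ge\Pr(M<z)$.

Using $\mathbb ES(Q)=\int_0^1\lambda(1-F(u))\Pr(Q\le u)\,du$, we get
$$OPT\ge SW\ge w(g_1)-\lambda\gamma+\int_z^1\lambda(1-F(u))\big(\Pr(M<z)-\Pr(P\le u)\big)_+du .$$
So the integral is $O(T^{-2})=o(\omega)$. By Theorem 3, this forces $\limsup\Pr(M<z)\le\Lambda(\tau)$.

For each round $t$ of the window, $\{M<z\}$ contains $\{P_t<z\}$, whose probability tends to $\Lambda(\tau)$. The two events thus differ by probability $o(1)$. Covering $T$ rounds by three overlapping windows proves (13).

**Step 4: counting bids.** Let $G_b(\tau)$ be the probability that plan $b$ wins with a bid of index below $\tau T$. By (13), $G_b(\tau)\le\Lambda(\tau)+o(1)$ uniformly in $b$.

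Since $\ell\to0$, high-value bidders go unserved at a vanishing rate, so they win all but $o(1)$ of the rounds. The mean of $G_b(\tau)$ over these bidders is therefore $\Pr(r<\tau T)-o(1)$. With the uniform upper bound, this gives
$$G_b(\tau)=\Lambda(\tau)+o_P(1). \tag{14}$$

Let $i$ be the first age with $\rho_i\ge\tau T$, or $T$ if there is none. A later win at an index below $\tau T$ requires $\min_jr_j<\tau T\le r_i$. By (13), this has probability $o(1)$, uniformly in the plan. So for an interval $I=[\tau_1,\tau_2)$ with $0<\tau_1<\tau_2\le\tau$, (12) and (14) give
$$\sum_{j<i:\ \rho_j/T\in I}\sigma(\rho_j)\ge\Lambda(\tau_2)-\Lambda(\tau_1)-o_P(1).$$
Subdividing $I$ finely, we find that at least $(|I|-o_P(1))T$ ages $j<i$ have $\rho_j/T\in I$. This has two consequences.

First, $i\ge(\tau-o_P(1))T$ for every $\tau$. As $\rho_j\le T$ always, it follows that $\max_j(\rho_j-j)\le o_P(T)$.

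Second, there are only $T$ ages, so the empirical law of the numbers $\rho_j/T$ tends to the uniform law. Hence $\sum_j(\rho_j-j)=o_P(T^2)$.

Together these give
$$\sum_{j<T}|\rho_j-j|=o_P(T^2).$$
Part 1 now follows from (4). For part 2, the Lipschitz bound on $\sigma$ gives $\sum_j|\sigma(\rho_j)-\sigma(j)|=o_P(1)$. So (12) holds with $\sigma(j)$ in place of $\sigma(\rho_j)$. Since $\sum_jH_j=1-o_P(1)$ and $\sum_j\sigma(j)\to1$, we conclude that $\sum_j|H_j-\sigma(j)|=o_P(1)$. ∎
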